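# An Arithmetic Dichotomy for Generalized Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which $\alpha$-divergence and Rényi penalties rule out a continuum of Generalized Quantal Response Equilibria (GQRE) in finite games. The answer depends on the arithmetic of their orders. Call a family of penalties *resonant* if the numbers $1/(\alpha-1)$, taken over its orders $\alpha\ne1$, satisfy a rational polynomial equation with nonzero constant term. For a non-resonant family, every game has finitely many GQRE. For a resonant family, every nonempty compact real algebraic set is homeomorphic to the GQRE set of some game. A single order $\alpha\neq1$ is resonant exactly when it is algebraic, as for the squared Hellinger distance. It follows that the impossibility theorem for game dynamics carries over from Nash equilibrium to GQRE exactly for resonant families. We also give a $3\times3$ game in which two individually non-resonant penalties produce a circle of equilibria.

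## 1 Introduction

Models of bounded rationality often replace the best response by a smoothed response. This describes noisy choice, and it is also expected to remove some pathologies of Nash Equilibrium (NE). One such pathology is a continuum of equilibria. The NE of a game of Kohlberg and Mertens (1986) form a circle, and Milionis et al. (2023) deduce that no deterministic continuous dynamics has exactly those equilibria as its long-run behavior.

Zhao, Shukla, Jain and Subramanian (2025) cite this impossibility theorem among their motivations for the Generalized Quantal Response Equilibrium (GQRE). In their model each agent chooses its own convex penalty. Their examples include the Kullback–Leibler (KL) divergence, which gives logit QRE, as well as $\alpha$-divergences, Rényi divergences and the Hellinger distance. They analyze learning under a condition that makes the equilibrium unique. We ask what happens without that condition: *which of these penalties, alone or in combination, remove continua of equilibria, and with them the obstruction to dynamics?*

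Strict convexity might seem to be enough, since it eliminates the indifference that sustains continua of NE. It is not. If all agents use one order $\alpha\neq1$, continua are excluded exactly when $\alpha$ is **transcendental**. For algebraic $\alpha\neq1$, the equilibrium set can have the topology of any nonempty compact real algebraic set.

The mechanism is as follows. A response of order $\alpha$ raises shifted payoffs to the power $\theta=1/(\alpha-1)$, and expected payoffs multiply probabilities. A group of agents can therefore turn a signal $t$ into $t^{R(\theta)}$, where $R$ is an integer polynomial without constant term. If $R(\theta)$ is a nonzero integer, the signal can be recovered and fed back, which leaves a free parameter in equilibrium. We prove that a continuum cannot occur without such a relation.

Our contributions are: (i) an exact criterion for finiteness of the GQRE set in all games, allowing heterogeneous orders (Theorems 3.1 and 3.2); (ii) a universality theorem whenever the criterion fails (Theorem 3.2); (iii) a characterization of the families for which the impossibility theorem persists (Theorem 3.3); and (iv) explicit continua in two-player games (Section 4).

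**Related Work.** McKelvey and Palfrey (1995) show that the number of logit QRE is odd for almost all games and rationality parameters. Melo (2022) and Wang (2026) give conditions for uniqueness. Mertikopoulos and Sandholm (2016) study learning with Tsallis, Rényi and log-barrier penalties. Haile et al. (2008) fix the game and vary the noise to obtain a prescribed profile, whereas we fix the penalties and prescribe the whole equilibrium set.

The closest universality theorems concern NE (Datta, 2003; Balkenborg and Vermeulen, 2014). There an indifferent player can hold an arbitrary number, which our agents cannot do. We borrow the use of players as gates from Daskalakis et al. (2009), and a radial contraction for prescribing fixed points from Robbins (1967). The topological obstruction to dynamics is due to Milionis et al. (2023), following Benaïm et al. (2012).

Our finiteness proof uses the theorem of Ax (1971). Bays et al. (2010) apply that theorem to transcendental powers, and Améndola and Rodriguez (2026) use it to show that Gaussian mixtures have finitely many modes. When every agent uses KL, finiteness is a short application of the same theorem, and we claim no novelty for that case. Our subject is the orders $\alpha\ne1$.

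## 2 Generalized Quantal Response and Resonance

**Notation.** A finite game has players $i\in[N]$, finite action sets $A_i$ and payoffs $u_i$. Mixed profiles $\pi$ lie in $\mathcal X=\prod_i\Delta(A_i)$, and $u_{ia}(\pi)=u_i(a,\pi_{-i})$. A real algebraic set is the zero set of finitely many real polynomials. We write $|\cdot|$ for the Euclidean norm.

**Penalties.** Given a reference distribution $q$ with full support, put $S(p)=\sum_aq_a^{1-\alpha}p_a^\alpha$. We consider the penalty *types*

$$
\mathsf D_\alpha(p)=\frac{S(p)-1}{\alpha(\alpha-1)}\quad(\alpha\ge0),\qquad 
\mathsf R_\alpha(p)=\frac{\log S(p)}{\alpha-1}\quad(0<\alpha<1),
$$

where $\mathsf D_1(p)=\mathrm{KL}(p\|q)$ and $\mathsf D_0(p)=\mathrm{KL}(q\|p)$. Up to scaling, $\mathsf D_{1/2}$ is the squared Hellinger distance, and $\mathsf D_2$ with uniform $q$ is the squared Euclidean distance.

A type of order $\alpha\ne1$ has *exponent* $\theta=1/(\alpha-1)$. On the positive orthant,

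$$
\nabla_a\mathsf D_\alpha(p)=\theta\Big(\frac{p_a}{q_a}\Big)^{\alpha-1},\qquad
\nabla_a\mathsf R_\alpha(p)=\frac{\alpha\theta}{S(p)}\Big(\frac{p_a}{q_a}\Big)^{\alpha-1},\qquad
\langle p,\nabla\mathsf R_\alpha(p)\rangle=\alpha\theta. \tag{1}
$$

Each penalty $f$ is strictly convex on the simplex, so the response

$$\xi_f(U)=\arg\max_{p\in\Delta(A)}\ \langle p,U\rangle-f(p)$$

is single-valued and continuous. If $p=\xi_f(U)$, then for some $\mu\in\mathbb R$,

$$\nabla_af(p)=U_a+\mu\quad\text{for all }a\text{ with }p_a>0. \tag{2}$$

For fully mixed $p$, condition (2) is also sufficient. At such $p$ the Hessian of $f$ is positive definite, so $\xi_f$ is analytic near $U$.

**Definition 2.1 (GQRE; Zhao et al., 2025).** Given penalties $f_i$ and parameters $\lambda_i>0$, a profile $\pi$ is a GQRE if $\pi_i=\xi_{f_i}\big((\lambda_iu_{ia}(\pi))_{a\in A_i}\big)$ for all $i$. We write $\mathcal E$ for the set of GQRE, which is nonempty and compact.

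A *family* $\mathcal F$ is a nonempty finite set of types. An *$\mathcal F$-game* is a finite game in which each player has a type from $\mathcal F$, with any reference $q_i$ and any $\lambda_i>0$.

**Definition 2.2 (Resonance).** Let $\theta_1,\dots,\theta_m$ be the exponents of the types in $\mathcal F$ of order different from $1$. The family is *resonant* if some $R\in\mathbb Q[X_1,\dots,X_m]$ satisfies

$$R(\theta_1,\dots,\theta_m)=0\quad\text{and}\quad R(0,\dots,0)\ne0.$$

**Example 2.1.** A single exponent is resonant exactly when it is algebraic, since the minimal polynomial of a nonzero number has nonzero constant term. For transcendental $\theta$, the pairs $(\theta,1/\theta)$ and $(\theta,\theta+1)$ are resonant. The pairs $(\theta,2\theta)$ and $(\theta,\theta^2)$ are not, although they are algebraically dependent. Adding KL to a family has no effect on resonance.

## 3 The Structure of the GQRE Set

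**Finiteness.** The first half of the dichotomy makes no genericity assumption on the game.

**Theorem 3.1 (Finiteness).** *If $\mathcal F$ is non-resonant, every $\mathcal F$-game has finitely many GQRE. Their number is bounded in terms of $\mathcal F$ and $(|A_i|)_{i\in[N]}$ alone.*

*Proof.* See Appendix A. Along a curve of equilibria, the linearized equilibrium conditions are singular. Ax's theorem shows that they stay singular when the exponents are replaced by any nonzero complex numbers satisfying the same rational polynomial relations. The relevant determinant equals $1$ at the origin, and the Nullstellensatz then yields a resonance. ∎

**Universality.** When the criterion fails, strict convexity places almost no restriction on the topology of $\mathcal E$.

**Theorem 3.2 (Universality).** *Let $\mathcal F$ be resonant, and let $Z$ be a nonempty compact real algebraic set. There is an $\mathcal F$-game whose entire GQRE set is homeomorphic to $Z$. The game has payoffs in $[0,1]$, uniform references and a common $\lambda$, and all its GQRE are fully mixed.*

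*Proof.* See Appendix B. The resonance gives a circuit of responses that reproduces its input exactly on a topological sphere. We cut a copy of $Z$ out of this sphere, make the circuit move every other input closer to a base point, and convert the circuit into a game. ∎

**Corollary 3.1 (A single order).** *Fix a type of order $\alpha\ne1$. Some game with this type has infinitely many GQRE if and only if $\alpha$ is algebraic. If $\alpha$ has degree $d$ over $\mathbb Q$, every such game satisfies $\sum_i(|A_i|-1)\ge d$.*

The first statement follows from the two theorems. The degree bound is proved in Appendix A.

**Dynamics.** Let $\varphi$ be a continuous semiflow on $\mathcal X$. A point is *chain recurrent* if, for all $\varepsilon,\tau>0$, one can return to it by finitely many orbit segments of duration at least $\tau$, each followed by a jump of size at most $\varepsilon$. We say that $\varphi$ *captures* $\mathcal E$ if its chain recurrent set equals $\mathcal E$. This is the requirement that Milionis et al. (2023) show cannot always be met for NE.

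**Theorem 3.3 (Dynamics).** *Every $\mathcal F$-game admits a semiflow capturing its GQRE set if and only if $\mathcal F$ is non-resonant.*

*Proof.* See Appendix C. ∎

**Remark 3.1.** (i) Every rational order other than $1$ is resonant. The impossibility theorem thus persists under the squared Hellinger, Rényi-$\tfrac12$, squared Euclidean and reverse KL penalties, even for centralized dynamics. (ii) In the non-resonant case, our semiflow is built from the list of equilibria. It shows that the topological obstruction is absent, but it is not a learning algorithm.

## 4 Two-Player Games

The games in Theorem 3.2 have many players. Continua already occur with two. All references in this section are uniform.

**Example 4.1 (Reverse KL).** Two players of type $\mathsf D_0$ have three actions each. Both receive $1$ if their actions differ and $0$ otherwise. For $\lambda>3$, the set

$$\Big\{x\in\Delta([3]):\ \sum_a 1/x_a=3\lambda\Big\}$$

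is a closed curve. For each $x$ on it, put $y_a=1/(3\lambda x_a)$. Then $-1/(3x_a)=\lambda(1-y_a)-\lambda$, and the same holds with $x$ and $y$ exchanged. By (2), every such $(x,y)$ is a GQRE.

**Example 4.2 (Heterogeneity creates a continuum).** Let $\beta>1$ and $3^{1-\beta}<c<2^{1-\beta}$. Two players of types $\mathsf D_{1+\beta}$ and $\mathsf D_{1+1/\beta}$ have three actions each. Both receive $1$ if their actions agree and $0$ otherwise. Set

$$\lambda_1=3^\beta c/\beta,\qquad \lambda_2=\beta(3/c)^{1/\beta}.$$

For $x$ on the closed curve $\sum_ax_a^\beta=c$ in the simplex, put $y_a=x_a^\beta/c$. Then (2) holds for both players with $\mu=0$, so this is a circle of GQRE. If $\beta$ is transcendental, either type used alone gives finitely many GQRE in every game.

The next result covers the Hellinger and Rényi-$\tfrac12$ penalties. It is proved in Appendix D.

**Proposition 4.1.** *For every rational $\alpha\in(0,1)$, and for each of $\mathsf D_\alpha$ and $\mathsf R_\alpha$, some symmetric two-player game has infinitely many symmetric GQRE.*

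## 5 Conclusions

For $\alpha$-divergence and Rényi penalties, one condition on the orders decides whether GQRE sets are always finite or can realize every nonempty compact real algebraic set. The same condition decides whether the impossibility theorem for dynamics applies. The classification concerns exact equilibria and allows any number of players. For a fixed number of players, resonance remains necessary for a continuum, and we have not determined when it is sufficient.

## Appendix A. Proof of Theorem 3.1 and Corollary 3.1

We use two published results.

**Fact A.1** (Wilkie, 1996; van den Dries and Miller, 1994). A set definable in $(\mathbb R,+,\cdot,\exp)$ is a finite union of connected real-analytic cells. In a definable family of sets, the number of connected components is bounded.

**Fact A.2** (Ax, 1971, Theorem 3). Let $z_1,\dots,z_r$, with $r\ge1$, be nonvanishing holomorphic germs in one variable whose logarithms are $\mathbb Q$-linearly independent modulo constants. Then

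$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_r,\log z_1,\dots,\log z_r)\ge r+1.$$

Fix an $\mathcal F$-game. Let $\mathcal N$ be the set of players of order different from $1$, and let $\theta=(\theta_i)_{i\in\mathcal N}$ be their exponents. With variables $X=(X_i)_{i\in\mathcal N}$, put

$$I=\{R\in\mathbb Q[X]:R(\theta)=0\},$$

and let $\mathcal V\subset\mathbb C^{\mathcal N}$ be the zero set of $I$.

**Lemma A.1.** *If $\mathcal E$ is infinite, there is $\chi\in\mathbb C[X]$ of degree at most $\sum_i(|A_i|-1)$, with $\chi(0)=1$, that vanishes at every point of $\mathcal V$ having no zero coordinate.*

*Proof.* **Step 1: a curve of equilibria.** The GQRE with given supports form a definable set. By Fact A.1, there is a nonconstant real-analytic curve $\pi(\cdot)$ in $\mathcal E$ along which the supports are constant. Discard the unused actions, and regard all quantities as germs at one point of the curve.

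For $i\in\mathcal N$, put $w_{ia}=\nabla_af_i(\pi_i)/\theta_i$, which is positive by (1). Condition (2) reads

$$\theta_iw_{ia}=\lambda_iu_{ia}(\pi)+\mu_i. \tag{3}$$

For a Rényi player, $\sum_a\pi_{ia}w_{ia}=\alpha_i$, so $\mu_i$ and $w_{ia}$ are polynomials in $\pi$. Let $F$ be the field of meromorphic germs generated over $\mathbb C$ by all $\pi_{ia}$ and all $\mu_i$ with $i\in\mathcal N$. Put $\tau=\operatorname{trdeg}_{\mathbb C}F$.

Form a finite list of triples $(g_k,h_k,v_k)\in F^3$, each belonging to a player $i(k)$:

- for a player of type $\mathsf D_\alpha$ with $\alpha\ne1$, take $(\pi_{ia},\,w_{ia},\,0)$ for every $a$;
- for a Rényi player, take $(\pi_{ia}/\pi_{ib},\,w_{ia}/w_{ib},\,0)$ for all $a,b$;
- for a KL player, take $(\pi_{ia}/\pi_{ib},\,1,\,\lambda_i(u_{ia}-u_{ib}))$ for all $a,b$.

By (1) and (2),

$$\log g_k-\theta_{i(k)}\log h_k=v_k+\text{constant}. \tag{4}$$

Here and below, terms involving $h_k$ are omitted for KL players.

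**Step 2: a rank bound.** From the $\log g_k$ and $\log h_k$, select a basis $\log z_1,\dots,\log z_r$ of their $\mathbb Q$-span modulo constants. Then $z_j\in F$, and $r\ge1$ because the curve is nonconstant. Modulo constants,

$$\log g_k=\sum_jG_{kj}\log z_j,\qquad \log h_k=\sum_jH_{kj}\log z_j \tag{5}$$

with rational coefficients. Define a matrix over $\mathbb Q[X]$ by $B(X)_{kj}=G_{kj}-X_{i(k)}H_{kj}$.

By (4), the vector $B(\theta)\log z$ has entries in $F$. Hence $F(\log z)$ has transcendence degree at most $r-\operatorname{rank}B(\theta)$ over $F$. Fact A.2 gives

$$r+1\le\tau+r-\operatorname{rank}B(\theta).$$

Thus $\operatorname{rank}B(\theta)<\tau$, so every $\tau\times\tau$ minor of $B(X)$ lies in $I$. Consequently,

$$\operatorname{rank}B(\theta')<\tau\quad\text{for all }\theta'\in\mathcal V. \tag{6}$$

**Step 3: linearization.** Fix $\theta'\in\mathcal V$ with no zero coordinate. The $\mathbb C$-derivations $\partial:F\to F$ form an $F$-vector space of dimension $\tau$. By (6), some $\partial\ne0$ satisfies $B(\theta')(\partial z_j/z_j)_j=0$.

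By (5), some positive integer power of each $g_k$ and $h_k$ is a constant times a Laurent monomial in $z$. The last equation therefore says that

$$\frac{\partial g_k}{g_k}=\theta'_{i(k)}\frac{\partial h_k}{h_k}\quad\text{for all }k.$$

We combine this with $\sum_a\partial\pi_{ia}=0$.

- For a KL player, $\partial\pi_{ia}/\pi_{ia}$ does not depend on $a$. Hence $\partial\pi_i=0$.
- For a Rényi player,
$$\partial\pi_{ia}=\theta_i'\pi_{ia}\Big(\frac{\partial w_{ia}}{w_{ia}}-\sum_b\pi_{ib}\frac{\partial w_{ib}}{w_{ib}}\Big).$$
Each $\partial w_{ia}$ is linear in $\partial\pi$, because $w_{ia}$ is a polynomial in $\pi$.
- For any other player, $\partial\pi_{ia}=\theta_i'\pi_{ia}\,\partial w_{ia}/w_{ia}$. Summing over $a$, and using $\theta_i'\neq0$ and (3), gives
$$\partial\mu_i=-\lambda_i\,\frac{\sum_a(\pi_{ia}/w_{ia})\,\partial u_{ia}}{\sum_a\pi_{ia}/w_{ia}}.$$
The denominator is positive along the curve, so it is nonzero in $F$. Thus $\partial w_{ia}$ is again linear in $\partial\pi$.

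Let $\zeta$ list the $\partial\pi_{ia}$ for $i\in\mathcal N$, omitting one action per player. We have shown that

$$\zeta=\operatorname{diag}(\theta')J\zeta,$$

where $\operatorname{diag}(\theta')$ multiplies the block of player $i$ by $\theta_i'$, and $J$ is a matrix over $F$ that depends on neither $\theta'$ nor $\partial$. Moreover $\zeta\ne0$, since otherwise $\partial$ would vanish on all generators of $F$.

Hence $\det(\mathrm{Id}-\operatorname{diag}(X)J)\in F[X]$ vanishes at every such $\theta'$. It has constant term $1$ and satisfies the degree bound. To obtain $\chi$, apply to its coefficients any $\mathbb C$-linear map $F\to\mathbb C$ that fixes $1$. ∎

*Proof of Theorem 3.1.* Suppose $\mathcal E$ is infinite. By Lemma A.1, $\chi\prod_iX_i$ vanishes on $\mathcal V$. By the Nullstellensatz,

$$\chi^k\prod_iX_i^k\in I\,\mathbb C[X]\quad\text{for some }k\ge1.$$

Apply coefficientwise a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that fixes $1$. This operation is $\mathbb Q[X]$-linear, so it gives $R\prod_iX_i^k\in I$ with $R\in\mathbb Q[X]$ and $R(0)=1$. Since every $\theta_i$ is nonzero, $R(\theta)=0$. Identifying the variables of players of the same type shows that $\mathcal F$ is resonant.

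For the uniform bound, apply Fact A.1 with the payoffs, references and $\lambda_i$ as parameters. ∎

*Proof of the degree bound in Corollary 3.1.* For each of the $d$ Galois conjugates $\vartheta$ of $1/(\alpha-1)$, the point $(\vartheta,\dots,\vartheta)$ lies in $\mathcal V$ and has no zero coordinate. The nonzero univariate polynomial $\chi(Y,\dots,Y)$ therefore has at least $d$ roots. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Circuits and games

A *gate* is a response map $\xi_f$, where $f$ has a type in $\mathcal F$ and a uniform reference. A *circuit* with input $z\in\mathbb R^L$ is a finite sequence of gates. The payoff vector fed to each gate is a polynomial in $z$ and the outputs of earlier gates.

A *signal* is a polynomial in $z$ and the gate outputs, regarded as a function of $z$. A map is *readable* if its coordinates are polynomials in the gate outputs alone. Readable maps are bounded.

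**Lemma B.1.** *If $T:\mathbb R^L\to\mathbb R^L$ is readable, some $\mathcal F$-game has GQRE set homeomorphic to $\operatorname{Fix}(T\circ T)$. It has payoffs in $[0,1]$, uniform references and a common $\lambda$. Its equilibrium strategies are gate outputs at points of $\operatorname{Fix}(T\circ T)$.*

*Proof.* Take two copies of the circuit. In each copy, replace $z$ by the polynomial defining $T$, evaluated on the outputs of the other copy. Every gate now receives a polynomial in the outputs of *other* gates. Let $D\geq1$ bound the degrees of these polynomials.

Replace each gate by $D$ players of its type. In every monomial, let the $k$-th factor refer to the $k$-th player of the relevant gate. Each monomial is then a product of action probabilities of distinct opponents, and so is the expectation of a product of indicators. This defines a finite game with $\lambda=1$.

The players of one gate face the same payoff vector, so they use the same strategy in every GQRE. Hence the GQRE correspond bijectively to pairs of inputs with $z^2=T(z^1)$ and $z^1=T(z^2)$. The map $\pi\mapsto z^1$ is a continuous bijection from the compact set $\mathcal E$ to $\operatorname{Fix}(T\circ T)$, so it is a homeomorphism.

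Finally, shift all payoffs and divide them by a large constant, which becomes $\lambda$. This changes no response. ∎

### B.2 Removing unwanted fixed points

**Lemma B.2.** *Let $P\ge0$ be a signal with nonempty zero set $\Gamma$, and let $T_0$ be readable. Suppose that at every $z\in\Gamma$ we have $T_0(z)=z$ and all gate outputs are fully mixed. Then a larger circuit, whose outputs are also fully mixed on $\Gamma$, has a readable map $T$ with $\operatorname{Fix}(T\circ T)=\Gamma$.*

*Proof.* Translate so that $0\in\Gamma$. Below, $C$ and $c$ denote positive constants independent of $z$ and $\varepsilon$. The map $T_0$ is bounded, is analytic near $0$, and vanishes at $0$. Hence $|T_0(z)|\le C|z|$ everywhere.

Take a two-action gate with output $(p_1,p_2)=\xi_f(s,0)$, and put $\sigma(s)=p_1-p_2$. The function $\sigma$ is odd, nondecreasing, bounded by $1$, and analytic near $0$ with $\sigma'(0)>0$. Therefore

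$$|\sigma(s)/\sigma'(0)-s|\le C|s|^3\quad(s\in\mathbb R),\qquad \sigma(s)\ge c\min(s,1)\quad(s\ge0). \tag{7}$$

We also have

$$s(1-\sigma(s))=2sp_2\le C\quad(s\ge0). \tag{8}$$

For $\alpha>0$, comparing the response with the first pure action gives $sp_2\le f(1,0)<\infty$. For $\alpha=0$, (2) gives $s=1/(2p_2)-1/(2p_1)$, so $sp_2\le1/2$.

Define the signals

$$e(z)=z-T_0(z),\qquad \rho(z)=\sigma\big(P(z)+|e(z)|^2\big),\qquad h(z)=(1-\rho(z))z-T_0(z).$$

Then $0\le\rho\le1$, and $\rho$ vanishes exactly on $\Gamma$. For large $|z|$ we have $|e|\ge|z|/2$, so (8) shows that $h$ is bounded.

We claim that $|h|^2\le C\rho$. If $|e|\ge1$, then $\rho\ge c$ and the claim follows from boundedness. If $|e|<1$, then $z$ is bounded, and (7) gives

$$|h|^2=|e-\rho z|^2\le2|e|^2+2\rho^2|z|^2\le C\rho.$$

Since also $|h|\le C|z|$, we obtain $|h|^3\le C\rho|z|$.

Applying $\sigma$ coordinatewise, define the readable map

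$$T(z)=T_0(z)+\frac{\sigma(\varepsilon h(z))}{\varepsilon\sigma'(0)}.$$

By (7), $|T(z)-(1-\rho(z))z|\le C\varepsilon^2\rho(z)|z|$. For small $\varepsilon>0$, therefore,

$$|T(z)|\le\big(1-\rho(z)/2\big)|z|\quad\text{for all }z.$$

If $T(T(z))=z$, this forces $\rho(z)|z|=0$, so $z\in\Gamma$. Conversely, on $\Gamma$ all new gates receive the zero payoff vector, and $T(z)=z$. ∎

### B.3 A circuit that reproduces its input on a sphere

Let $Z\subset\mathbb R^k$, and let $\theta=(\theta_1,\dots,\theta_m)$ be the exponents of $\mathcal F$. Clearing denominators in a resonance gives

$$n=\sum_{1\le|\nu|\le d}b_\nu\theta^\nu,\qquad n\in\mathbb Z_{\ge1},\quad b_\nu\in\mathbb Z. \tag{9}$$

Here $\nu\in\mathbb Z_{\ge0}^m$, $|\nu|=\sum_i\nu_i$ and $\theta^\nu=\prod_i\theta_i^{\nu_i}\ne0$.

We use one gate for each $\nu$ with $1\le|\nu|\le d$. Choose $i$ with $\nu_i\ge1$, give the gate the $i$-th type, and let $\nu^-$ be $\nu$ with its $i$-th entry lowered by one. When discussing this gate, we write $f$, $\alpha$ and $S$ for the corresponding objects of Section 2. Single out one gate $\nu_*$.

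**Variables and actions.** Let $t=(y,s)$, where $y\in\mathbb R^{k+2}$. The vector $s$ has a coordinate $s_\nu$ for every gate $\nu\ne\nu_*$, and a further coordinate $s'_\nu$ for every Rényi gate.

All gates have the action set $\mathcal A$ of triples $(c,j,\pm)$, where $c$ indexes the coordinates of $t$ and $0\le j\le n$. On $O=\{t:t_c>-1/n\text{ for all }c\}$, put

$$\ell_{(c,j,\pm)}(t)=(1+jt_c)^{\pm1},\qquad x_a^\nu(t)=\omega_a^\nu\,\ell_a(t)^{\theta^\nu}.$$

The vector $x^\nu(t)$ is the intended output of gate $\nu$. Its weights are as follows.

- For $\nu\ne\nu_*$, the action $(c,1,+)$ with $t_c=s_\nu$ has weight $2/(|\mathcal A|+1)$. All other actions have weight $1/(|\mathcal A|+1)$.
- For $\nu_*$, every action has weight $1/(|\mathcal A|+\delta)$, where $\delta>0$ is small.

Let $\Sigma$ be the set of $t\in O$ such that

$$\sum_ax_a^\nu(t)=1\ \text{ for all gates},\qquad (1+s_\nu')\,S(x^\nu(t))=S(\omega^\nu)\ \text{ for Rényi gates}. \tag{10}$$

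**Lemma B.3.** *For small $\delta$, the projection $t\mapsto y$ maps $\Sigma$ homeomorphically onto the boundary of a smooth, strictly convex body $K\subset\mathbb R^{k+2}$.*

*Proof.* With $\gamma=\theta^{\nu_*}$, the normalization of gate $\nu_*$ reads

$$\Psi(t):=\sum_{c,j}\big((1+jt_c)^\gamma+(1+jt_c)^{-\gamma}-2\big)=\delta.$$

The function $\Psi$ is nonnegative and vanishes only at $0$, where its Hessian is positive definite. It tends to infinity as $t$ leaves the compact subsets of $O$. Thus $\Sigma$ lies in any prescribed neighborhood of $0$ once $\delta$ is small.

The remaining equations in (10) hold at $t=0$. They do not depend on $\delta$, because a common weight cancels from the Rényi equation.

In their derivatives at $0$, the terms of $(c,j,+)$ and $(c,j,-)$ cancel whenever the two weights are equal. So the normalization of gate $\nu\neq\nu_*$ has differential a nonzero multiple of $ds_\nu$. A Rényi equation has differential $S(\omega^\nu)\,ds_\nu'$, plus a multiple of $ds_\nu$ if $\nu\ne\nu_*$. The Jacobian in $s$ is therefore invertible, and near $0$ these equations define an analytic graph $s=s(y)$.

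The function $y\mapsto\Psi(y,s(y))$ has a nondegenerate minimum at $0$. Its small sublevel sets are thus smooth, strictly convex bodies. ∎

Fix such a $\delta$.

**The circuit.** The input is $z=(t,r)$, with one coordinate $r_{cj}$ for each pair $(c,j)$. Denote the output of gate $\nu$ by $p^\nu$, and define the signals

$$M^0_{(c,j,+)}=1+jt_c,\qquad M^0_{(c,j,-)}=r_{cj},\qquad M^\nu_a=p_a^\nu/\omega_a^\nu.$$

Order the gates by $|\nu|$, and feed gate $\nu$ the payoffs

$$U_a^\nu=\kappa_\nu\,\nabla_af(\omega^\nu)\,M_a^{\nu^-},$$

where $\kappa_\nu=1+s_\nu'$ for a Rényi gate and $\kappa_\nu=1$ otherwise. Consider the following equations between signals:

$$
\begin{aligned}
&M^\nu_{(c,j,+)}M^\nu_{(c,j,-)}=1,\quad M^\nu_{(c,0,+)}=1&&\text{for all }c,j\text{ and }0\le|\nu|\le d,\\
&\langle p^\nu,U^\nu\rangle=\alpha/(\alpha-1)&&\text{for Rényi gates.}
\end{aligned} \tag{11}
$$

**Lemma B.4.** *Equations (11) hold at $z=(t,r)$ if and only if $t\in\Sigma$ and $r_{cj}=1/(1+jt_c)$ for all $c,j$. In that case $p^\nu=x^\nu(t)$ for every gate. Some readable map $T_0$ fixes all these $z$.*

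*Proof.* Suppose (11) holds. Every $p^\nu$ is then fully mixed, so $\nabla_af(p^\nu)=U^\nu_a+\mu$ for all $a$.

For a gate of type $\mathsf D_\alpha$, (1) gives

$$\nabla_af(p^\nu)=\nabla_af(\omega^\nu)(M^\nu_a)^{\alpha-1}.$$

Taking $a=(c,0,+)$ shows that $\mu=0$.

For a Rényi gate, $\mu=0$ by the last identities in (1) and (11). Here

$$\nabla_af(p^\nu)=\nabla_af(\omega^\nu)(M^\nu_a)^{\alpha-1}\,S(\omega^\nu)/S(p^\nu).$$

Taking $a=(c,0,+)$ shows that $S(\omega^\nu)/S(p^\nu)=1+s'_\nu$.

In both cases we conclude that $(M_a^\nu)^{\alpha-1}=M_a^{\nu^-}$ for all $a$. For $|\nu|=1$ this gives $M^0>0$, so $t\in O$ and $M^0=\ell(t)$. By induction, $M_a^\nu=\ell_a(t)^{\theta^\nu}$. Hence $p^\nu=x^\nu(t)$, and (10) holds.

Conversely, let $t\in\Sigma$ and $M^0=\ell(t)$. By (10) and induction on $|\nu|$, the vector $x^\nu(t)$ is a fully mixed distribution satisfying (2) with $\mu=0$. It is therefore the output of gate $\nu$, and (11) follows.

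It remains to construct $T_0$. At these inputs, (9) gives

$$\prod_{\nu:\,b_\nu\ne0}\Big(M^\nu_{(c,j,\pm\operatorname{sgn}b_\nu)}\Big)^{|b_\nu|}=(1+jt_c)^{\pm n},$$

and the left side is readable. The matrix $(j^l)_{1\le j,l\le n}$ is invertible, so there are constants $\eta_j$ such that, identically,

$$t_c=\sum_{j=1}^n\eta_j\big((1+jt_c)^n-1\big). \tag{12}$$

This recovers $t_c$ as a polynomial in the gate outputs. We then recover $r_{cj}$ as $(1+jt_c)^{n-1}(1+jt_c)^{-n}$. These polynomials define $T_0$. ∎

### B.4 Cutting out the prescribed set

Translate $Z$ so that $0\in Z$. The algebraic set

$$Z'=\{(v,w)\in Z\times\mathbb R:\ w|v|^2=1\}\subset\mathbb R^{k+1}$$

is homeomorphic to $Z\setminus\{0\}$. Taking a sum of squares, write it as the zero set of one polynomial $Q$.

Choose $y_0\in\partial K$. Take affine coordinates $(y',y'')\in\mathbb R^{k+1}\times\mathbb R$ centered at $y_0$ in which the tangent hyperplane is $y''=0$. By smoothness and strict convexity, this hyperplane meets $\partial K$ only at $y_0$, and every line through $y_0$ not contained in it meets $\partial K$ at exactly one other point. Hence $y\mapsto y'/y''$ is a continuous bijection from $\partial K\setminus\{y_0\}$ to $\mathbb R^{k+1}$. By invariance of domain, it is a homeomorphism.

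Define the polynomial

$$\widetilde Q(y)=(y'')^{1+\deg Q}\,Q(y'/y'').$$

Its zero set in $\partial K$ is compact and contains $y_0$, and removing $y_0$ leaves a copy of $Z\setminus\{0\}$. By uniqueness of the one-point compactification, this zero set is homeomorphic to $Z$.

Let $P$ be the sum of $\widetilde Q(y)^2$ and the squared residuals of (11). By Lemmas B.3 and B.4, its zero set $\Gamma$ is homeomorphic to $Z$, and the hypotheses of Lemma B.2 hold. Lemmas B.2 and B.1 now give the required game. ∎

## Appendix C. Proof of Theorem 3.3

**Non-resonant families.** By Theorem 3.1, $\mathcal E$ is finite. As in the treatment of nondegenerate games by Milionis et al. (2023), one can then write down suitable dynamics directly. Fix $\pi^0\in\mathcal E$ and consider

$$\dot\pi=(\pi^0-\pi)\prod_{\pi'\in\mathcal E}|\pi-\pi'|^2.$$

This defines a semiflow $\varphi$ on $\mathcal X$ whose rest points are exactly $\mathcal E$. Along every other orbit, the distance to $\pi^0$ strictly decreases.

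Given $\pi\notin\mathcal E$, choose a ball about $\pi^0$ that contains $\varphi_1(\pi)$ in its interior, excludes $\pi$, and has no GQRE on its boundary. The maps $\varphi_t$ with $t\ge1$ send $\pi$, and the part of the ball lying in $\mathcal X$, into one strictly smaller ball. Chains with small jumps therefore cannot return to $\pi$. So $\varphi$ captures $\mathcal E$.

**Resonant families.** By Theorem 3.2, some game has $\mathcal E$ homeomorphic to a circle. The obstruction of Milionis et al. now applies, and we include a short version of the argument.

Suppose $\varphi$ captures $\mathcal E$. Then $\mathcal E$ is forward invariant. Conley's theorem (Conley, 1978; stated for semiflows as Theorem 4.1 of arXiv:2203.14129) gives a continuous function $V$ with two properties. It is constant on each connected component of the chain recurrent set, and $V(\varphi_t\pi)<V(\pi)$ for $t>0$ whenever $\pi$ is not chain recurrent.

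The compact set $\Lambda=\bigcap_{t\geq0}\varphi_t(\mathcal X)$ satisfies $\varphi_1(\Lambda)=\Lambda$. A minimizer of $V$ on $\Lambda$ must lie in $\mathcal E$. So must a $\varphi_1$-preimage in $\Lambda$ of a maximizer, and hence the maximizer itself. Since $\mathcal E$ is connected, $V$ is constant on $\Lambda$, and therefore $\Lambda\subset\mathcal E$.

A circle is an absolute neighborhood retract, so some neighborhood of $\mathcal E$ retracts onto $\mathcal E$. For large $t$, this neighborhood contains $\varphi_t(\mathcal X)$. The map $\varphi_t:\mathcal E\to\mathcal E$ then factors through the convex set $\mathcal X$, so it is null-homotopic. It is also homotopic to the identity, which is impossible on a circle. ∎

## Appendix D. Proof of Proposition 4.1

Write $1-\alpha=m/n$ with integers $0<m<n$. Let $\ell_1,\dots,\ell_L$, where $L=3n$, be the forms $1+jt_c$ for $1\le j\le n$ and $1\le c\le3$. The set

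$$\Sigma=\Big\{t\in(-1/n,\infty)^3:\ \sum_l(\ell_l^n+\ell_l^{-n})=2L+1\Big\}$$

bounds a convex body, so it is a topological $2$-sphere.

For $\kappa\in\mathbb Z^L$, write $\ell^\kappa=\prod_l\ell_l^{\kappa_l}$. Let $W_D$ be the real span of the functions $\ell^{n\kappa}$ on $\Sigma$ with $\|\kappa\|_1\le D$. Then $W_DW_{D'}\subset W_{D+D'}$. By (12), every $t_c$ and every $\ell_l$ lies in $W_1$.

Set $D=n^2L$. On $\Sigma$,

$$1=\Big(\frac{1+\sum_l(\ell_l^n+\ell_l^{-n})}{2L+2}\Big)^D=\sum_{\|\kappa\|_1\le D}\omega_\kappa\ell^{n\kappa},$$

where all the expansion coefficients $\omega_\kappa$ are positive. Use these $\kappa$ as actions, and put $x_\kappa(t)=\omega_\kappa\ell(t)^{n\kappa}$. Then $x(t)$ is a fully mixed strategy. Its coordinates span $W_D$, so $t\mapsto x(t)$ is injective.

The function $x_\kappa^{\alpha-1}$ is a constant multiple of $\ell^{-m\kappa}$. Write $-m\kappa=n\kappa'+\kappa''$ with integer vectors $\kappa',\kappa''$ and $0\le\kappa''_l<n$. Then

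$$\|\kappa'\|_1+\|\kappa''\|_1\le\frac{mD}{n}+L+(n-1)L=(m+1)nL\le D.$$

Hence $x_\kappa^{\alpha-1}\in W_D$. By (1), there is a constant matrix $A$ with $\nabla\mathsf D_\alpha(x(t))=Ax(t)$ on $\Sigma$. In the symmetric game with payoff matrix $A$ and $\lambda=1$, every profile $(x(t),x(t))$ satisfies (2) and is a GQRE.

For $\mathsf R_\alpha$, restrict $t$ to an infinite level set of $S(x(t))$. One exists, because a continuous function on a $2$-sphere is either constant or has a level set that separates the sphere. On this set, $\nabla\mathsf R_\alpha$ is a fixed positive multiple of $\nabla\mathsf D_\alpha$, so rescaling $A$ gives the required game. ∎
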